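# The Price of Mixing Cost-Sharing Mechanisms in Coalition Formation, with a Connection to the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharing platform fixes a cost-sharing mechanism, but a group of users can leave and split its bill by another familiar rule. We ask how small the platform can make the gain from doing so. Costs are monotone and coalitions have at most $K$ members. The platform's mechanism must be budget balanced, depend only on the costs within a coalition and not on names, and induce no cyclic preference. The *price of mixing* of a menu of rules is the worst-case factor by which a coalition, starting from a stable structure of the best such mechanism, can reduce all its members' payments using a rule from the menu. The known analysis of equal-split bounds it by $O(\log K)$. We prove the following. (1) For equal-split and proportional-split, the price is $\Theta(\sqrt{\log K})$. (2) For egalitarian-split together with either or both of them, it is $\Theta(\log K/\log\log K)$. (3) For a fixed finite menu of at least two rules that split in proportion to powers of the standalone costs, with rational exponents in $[0,1]$, it is $(\log K)^{1/\sigma+o(1)}$, where $\sigma$ is the corresponding Katz–Tao sum-difference exponent. The arithmetic Kakeya conjecture is therefore equivalent to a statement about cost-sharing. (4) For all exponents in $[0,1]$ together, it is $\Theta(\log K/\log\log K)$. (5) The mix of equal-split and proportional-split always has an $O(\sqrt{\log K})$-approximately stable coalition structure.

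## 1 Introduction

People who share a ride, a room or a battery often disagree about how to split the bill. Heavy users prefer equal payments. Light users prefer payments proportional to what each would have paid alone, or equal savings. A platform can impose one rule on the groups it organizes, but any group can meet elsewhere and adopt another.

### 1.1 Mixed Cost-Sharing Mechanisms

Chau, Elbassioni and Zhou [1] model the coexistence of several rules by a *mixed* cost-sharing mechanism, under which a coalition may block using any rule from a menu. They bound the social cost of the structures that survive all such deviations, and they caution that such structures need not exist. Their convergence theorem for decentralized coalition formation requires the absence of cyclic preferences, a property that is established for one rule at a time.

### 1.2 Designing a Compromise

This raises a design question:

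> Is there a single mechanism without cyclic preferences whose stable coalition structures are nearly stable under every rule in the menu?

Equal-split is a first candidate. At its stable structures, no coalition can reduce all its payments by a factor larger than the harmonic number $\mathcal H_K$, however it divides its cost [2]. Proportional-split alone already extracts this full factor. Take $K$ participants with standalone costs $1,\frac12,\dots,\frac1K$, and let every group of two or more cost $1$. Staying alone is stable under equal-split, yet proportional-split in the whole group divides every payment by $\mathcal H_K$.

We show that better compromises exist, and we find the order of the best factor, which we call the *price of mixing*. Throughout, costs are monotone, and the designer chooses among mechanisms that are budget balanced, anonymous and free of cyclic preferences (Sec. 3.2). The *power-$\theta$* rule splits in proportion to the $\theta$-th powers of the standalone costs.

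| Menu | Price of mixing |
|---|---|
| equal, proportional | $\Theta(\sqrt{\log K})$ |
| egalitarian, with equal or proportional or both | $\Theta(\log K/\log\log K)$ |
| power-$\theta$ for $\theta$ in a fixed finite set $\mathcal S$ of two or more rationals in $[0,1]$ | $(\log K)^{1/\sigma(\mathcal S)+o(1)}$ |
| power-$\theta$ for all $\theta\in[0,1]$ | $\Theta(\log K/\log\log K)$ |

*Table 1: Summary of results. The bound previously available in every row is $O(\log K)$.*

**Contributions:**

1. We show that an order-optimal compromise between equal-split and proportional-split is to split in proportion to coarsely rounded standalone costs.
2. We show that egalitarian-split, or equivalently Nash bargaining, is much harder to accommodate, although a factor of $\log\log K$ can still be saved.
3. We identify the exponent of the price of mixing, for finite menus of rational power rules, with the reciprocal of a sum-difference exponent $\sigma$.
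4. We settle the menu of all power rules with $\theta\in[0,1]$, using ideas from the planar Kakeya problem.
5. We construct approximately stable structures for finite mixes of rational power rules, in which every coalition uses a rule from the menu.

## 2 Related Work

### 2.1 Coalition Formation and Cost-Sharing

The model is due to Chau and Elbassioni [2], who proved that equal-split and proportional-split have logarithmic strong price of anarchy (SPoA). Mixed mechanisms were introduced in [1]. These two papers are the closest earlier work. Our hard instances adapt the row-and-column example of [2].

Which rules guarantee stability has been studied by Farrell and Scotchmer [3], Pycia [4], Gallo and Inarra [5], and Alcalde-Unzu et al. [6]. Our mechanisms are parametric rules in the style of Young [7], and it is known that such rules induce stable structures [5, 6]. In that literature a deviating coalition uses the same rule as everyone else, as it does in the design of protocols that minimize the price of anarchy [8].

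At the other extreme, Hoefer [9] allows arbitrary splits and relates the existence of strong equilibria to integrality gaps. The factor $\mathcal H_K$ against arbitrary splits is the dual-fitting bound for greedy set cover [10]. We are not aware of earlier bounds on approximate stability that exploit a restricted menu.

### 2.2 Kakeya Problems

Katz and Tao [11, 12] used sum-difference inequalities to bound the dimension of Besicovitch sets. See [13–16] for subsequent work. Green and Ruzsa [14] gave several equivalent forms of the arithmetic Kakeya conjecture, and we borrow their use of tensor powers, random projections and random translates. We also adapt Córdoba's pairwise-overlap argument [17] and the Perron tree construction in the form used by Keich [18]. We prove no new bound on sum-difference exponents.

## 3 Model and Notations

### 3.1 Stable Coalition Structures

There is a finite set $\mathcal N$ of participants. A *coalition* is a nonempty subset of size at most $K$, where $K\ge2$. A *coalition structure* is a partition of $\mathcal N$ into coalitions. Each coalition has a cost $C(G)>0$, and costs are *monotone*: $C(H)\le C(G)$ whenever $H\subseteq G$. No other property of costs is assumed. The standalone cost of $i$ is $C_i\triangleq C(\{i\})$. Logarithms are to base 2.

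A mechanism $p$ assigns payments $p_i(G)$ to the members of every coalition $G$. Given a structure, $y_i$ denotes the current payment of $i$. For $\alpha\ge1$, a coalition $G$ **$\alpha$-blocks** under a mechanism $q$ if
$$\alpha\, q_i(G)<y_i\qquad\text{for all } i\in G.$$
A structure with payments given by $p$ is *stable* if no coalition $1$-blocks under $p$. The SPoA of $p$ is the worst ratio between the total cost of a stable structure and that of a cheapest structure.

### 3.2 Cost-Sharing Mechanisms

We call $p$ **admissible** if it has three properties.

1. **Budget balance:** $\sum_{i\in G}p_i(G)=C(G)$.
2. **Anonymity:** the payments in $G$ depend only on the costs of the subsets of $G$, and are invariant under renaming participants.
3. **No cyclic preference:** no instance has coalitions $G_1,\dots,G_t,G_{t+1}=G_1$ and participants $i_k\in G_k\cap G_{k+1}$ with $p_{i_k}(G_{k+1})<p_{i_k}(G_k)$ for all $k$.

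The third property is the hypothesis of the convergence theorem in [1], and it guarantees that a stable structure exists. An admissible mechanism may depend on $K$, be discontinuous, and use negative payments.

Our menus consist of the following rules.

- **Power-$\theta$ split**, for $\theta\in[0,1]$:
$$p^\theta_i(G)\triangleq \frac{C_i^\theta}{\sum_{j\in G}C_j^\theta}\,C(G).$$
Equal-split (eq) is the case $\theta=0$, and proportional-split (pp) is the case $\theta=1$.
- **Egalitarian-split** (ega):
$$p^{\rm ega}_i(G)\triangleq C_i-\frac{\sum_{j\in G}C_j-C(G)}{|G|}.$$

### 3.3 Price of Mixing

A mechanism $p$ is **$\alpha$-robust** against a menu $\mathcal M$ if, in every instance, no stable structure of $p$ is $\alpha$-blocked under any $q\in\mathcal M$. Define
$${\sf PoM}_K(\mathcal M)\triangleq\inf\{\alpha\ge1:\text{ some admissible mechanism is $\alpha$-robust against }\mathcal M\}.$$
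We identify a set $\mathcal S\subseteq[0,1]$ with the menu $\{p^\theta:\theta\in\mathcal S\}$.

### 3.4 Sum-Difference Exponents

Let $\mathcal S$ be a finite set of at least two rationals, and let $\pi_\theta(j,\ell)\triangleq\ell-\theta j$. The *sum-difference exponent* $\sigma(\mathcal S)\in[1,2]$ is the least $\sigma$ such that
$$\big|\{j:(j,\ell)\in E\}\big|\le\max_{\theta\in\mathcal S}|\pi_\theta(E)|^{\sigma}$$
for every finite nonempty $E\subset\mathbb Z^2$.

The *arithmetic Kakeya conjecture* states that $\inf_{\mathcal S}\sigma(\mathcal S)=1$. This is Conjecture 3 of [14] after a linear change of coordinates. An invertible rational affine map of the slopes preserves $\sigma$, so the infimum may be restricted to $\mathcal S\subset[0,1]$.

## 4 Outline of Results

Proofs are given in the Appendix. Our starting point is the following consequence of the analysis of equal-split in [2].

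**Proposition 1 ([2]).** *At a stable structure of equal-split, $\sum_{i\in G}y_i\le\mathcal H_K\,C(G)$ for every coalition $G$. Hence ${\sf PoM}_K(\mathcal M)\le\mathcal H_K$ for every menu of budget balanced mechanisms.*

Our first two theorems cover every mix of two or three of the rules studied in [1].

**Theorem 1.** *${\sf PoM}_K(\{{\rm eq},{\rm pp}\})=\Theta(\sqrt{\log K})$.*

**Theorem 2.** *If $\mathcal M$ is $\{{\rm eq},{\rm ega}\}$, $\{{\rm pp},{\rm ega}\}$ or $\{{\rm eq},{\rm pp},{\rm ega}\}$, then ${\sf PoM}_K(\mathcal M)=\Theta(\log K/\log\log K)$.*

Next we consider the rules that lie between equal-split and proportional-split.

**Theorem 3.** *For every fixed finite set $\mathcal S$ of at least two rationals in $[0,1]$,*
$${\sf PoM}_K(\mathcal S)=(\log K)^{1/\sigma(\mathcal S)+o(1)}\qquad\text{as }K\to\infty.$$

**Corollary 1.** *The arithmetic Kakeya conjecture holds if and only if, for every $\varepsilon>0$, some finite set $\mathcal S$ of rationals in $[0,1]$ satisfies ${\sf PoM}_K(\mathcal S)\ge(\log K)^{1-\varepsilon}$ for all large $K$.*

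**Remarks:** Take $\mathcal S=\{0,\frac12,1\}$ and substitute $a=\ell$, $b=\ell-j$. The three projections become $a$, $(a+b)/2$ and $b$, while $j=a-b$. This is the original sum-difference problem, for which $1.77898\le\sigma\le11/6$ [11, 13]. A recent preprint lowers the upper bound slightly [16]. Thus adding the square-root rule to equal-split and proportional-split raises the exponent of $\log K$ from $1/2$ to a number between $0.545$ and $0.563$.

**Theorem 4.** *${\sf PoM}_K([0,1])=\Theta(\log K/\log\log K)$.*

**Remarks:** The mechanisms that give the upper bounds in Theorems 1, 3 and 4 have SPoA $O(\log K)$, the same order as equal-split. All four lower bounds use instances with a unique stable structure. They therefore hold even if the platform can choose which stable structure forms.

Finally, we return to the mixed mechanism itself.

**Theorem 5.** *Let $\mathcal S$ be as in Theorem 3. Every instance has a coalition structure, with each coalition using a rule from $\mathcal S$, that is not $\alpha$-blocked under any rule from $\mathcal S$, where $\alpha=(\log K)^{1/\sigma(\mathcal S)+o(1)}$. For equal-split and proportional-split, one can take $\alpha=O(\sqrt{\log K})$.*

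We do not claim that Theorem 5 is tight, since its structures need not come from an admissible mechanism.

## 5 Compromise Mechanisms

### 5.1 Clock Mechanisms

A *clock* is a function $f(c,\lambda)$ such that, for each $c>0$, the map $\lambda\mapsto f(c,\lambda)$ is continuous and nondecreasing from $\mathbb R$ onto $(0,\infty)$. It is the price quoted at time $\lambda$ to a participant with standalone cost $c$. Let $\lambda(G)$ be the first time at which $\sum_{i\in G}f(C_i,\lambda)=C(G)$, and charge
$$p_i(G)=f(C_i,\lambda(G)).$$
This mechanism is admissible, because $p_i(G')<p_i(G)$ implies $\lambda(G')<\lambda(G)$.

Stability limits how much a coalition can raise at the prices quoted at any one time. We therefore want the payments of each rule in the menu to be approximated by the prices at only a few times.

### 5.2 Weighted Splits

Given $\omega:\mathbb Z\to\mathbb R$, let $w(c)\triangleq2^{\omega(\lfloor\log c\rfloor)}$. The *$\omega$-split* divides $C(G)$ in proportion to the weights $w(C_i)$. It is the clock mechanism with $f(c,\lambda)=2^\lambda w(c)$.

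Let $N\triangleq\lceil\log K\rceil+2$. A *window* is a set of $N$ consecutive integers. We say that $\omega$ has **width at most $m$** for $\mathcal S$ if, for every $\theta\in\mathcal S$, the integer $\lceil\omega(j)-\theta j\rceil$ takes at most $m$ values on every window. In other words, the graph of $\omega$ has small projections in all directions of $\mathcal S$. This is the source of the Kakeya connection.

**Banded-split** is the case $\omega(j)=B\lfloor j/B\rfloor$ with $B\triangleq\lceil\sqrt N\rceil$. It rounds each standalone cost down to a power of $2^B$ and then splits proportionally. On a window, $\omega(j)$ takes at most $B+1$ values and $\omega(j)-j$ takes at most $B$. So its width for $\{0,1\}$ is at most $B+1$.

### 5.3 Forming a Mixed Coalition Structure

Fix $\omega$ and a finite $\mathcal S$. An *offer* is a pair $(G,\theta)$ with $\theta\in\mathcal S$ and $p_i^\theta(G)\le C_i$ for all $i\in G$. Its *score* is $\max_{i\in G}p^\theta_i(G)/w(C_i)$.

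The procedure **Mixed-Form** repeatedly accepts an offer of least score among those whose members are all unassigned. Singletons always give offers, so the procedure ends with a coalition structure.

## 6 Conclusion

For monotone costs and admissible mechanisms, we determined the order of the price of mixing for every mix of equal-split, proportional-split and egalitarian-split. We also showed that the price for power rules is governed by Kakeya problems. The results are asymptotic in $K$, and we have not optimized constants. Two questions remain open. Can the factor in Theorem 5 be made independent of $K$? Do the lower bounds survive without anonymity?

## Appendix A: Proofs of Theoretical Results

### A.1 Preliminaries for the Upper Bounds

At a stable structure $y_i\le C_i$, since otherwise $\{i\}$ would block. When $G$ is fixed, we write $q_i$ for $q_i(G)$.

**Lemma 1.** *Let $y$ be the payments at a stable structure of a clock mechanism. Let $G$ be a coalition, $G'\subseteq G$ and $\gamma\ge1$, and let $z_i<y_i$ for $i\in G'$. Let $T$ be a finite nonempty set of times such that each $i\in G'$ has some $\lambda\in T$ with $z_i/\gamma\le f(C_i,\lambda)\le z_i$. Then*
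$$\sum_{i\in G'}z_i<\gamma\,|T|\,C(G).$$

*Proof.* Fix $\lambda$ and let $H=\{i\in G: f(C_i,\lambda)<y_i\}$. If $\sum_{i\in H}f(C_i,\lambda)\ge C(G)$, then monotonicity gives $\lambda(H)\le\lambda$, so $H$ blocks. Hence this sum is less than $C(G)$. Summing over $\lambda\in T$ proves the claim. ∎

**Lemma 2.** *Let $\omega$ have width at most $m$ for $\mathcal S$, and let $y_i\le C_i$ for all $i$. Suppose $G$ $\alpha$-blocks under $q=p^\theta$, where $\theta\in\mathcal S$. Then there are a set $G'\subseteq G$ with $\sum_{i\in G'}q_i\ge C(G)/2$ and a set $V$ of at most $m$ positive numbers such that each $i\in G'$ has some $v\in V$ with*
$$\alpha q_i/4<v\,w(C_i)\le\alpha q_i.$$

*Proof.* Let $G'=\{i\in G:C_i\ge C(G)/(2K)\}$. Since $q_i<y_i\le C_i$, the other members contribute at most $C(G)/2$ to $\sum_{i\in G} q_i=C(G)$. Since $C_i\le C(G)$, the integers $j_i=\lfloor\log C_i\rfloor$ for $i\in G'$ lie in one window.

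Write $\alpha q_i=tC_i^\theta$, with $t$ independent of $i$. Put $n_i=\lceil\omega(j_i)-\theta j_i\rceil$ and $v_i=t2^{-n_i}$. The numbers $v_i$ take at most $m$ values on $G'$, and
$$\log\frac{\alpha q_i}{v_i\,w(C_i)}=\theta(\log C_i-j_i)+\big(n_i-\omega(j_i)+\theta j_i\big)\in[0,2).\qquad∎$$

**Lemma 3.** *If $\omega$ has width at most $m$ for $\mathcal S$, then the $\omega$-split is $8m$-robust against $\mathcal S$. If $\omega$ varies by $O(\log K)$ on every window, then its SPoA is $O(\log K)$.*

*Proof.* Suppose $G$ $\alpha$-blocks. Apply Lemma 2, and then Lemma 1 with $z_i=\alpha q_i$, $\gamma=4$ and $T=\{\log v:v\in V\}$. This gives $\alpha/2<4m$.

For the second claim, let $G$ be any coalition. Members with $y_i\le C(G)/K$ pay at most $C(G)$ in total. For the others, both $y_i$ and $C_i$ lie in $(C(G)/K,C(G)]$, so $\log(y_i/w(C_i))$ ranges over an interval of length $O(\log K)$. Lemma 1, with $z_i=y_i/2$, $\gamma=2$ and $O(\log K)$ integer times, bounds their total by $O(\log K)\,C(G)$. Sum over the coalitions of a cheapest structure. ∎

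### A.2 Preliminaries for the Lower Bounds

In all the lower bounds, $K$ is large and $p$ is admissible and $\alpha$-robust against the menu $\mathcal M$. We may assume $\alpha\le\log K$. Let $A$ be the power of two in $[4\alpha,8\alpha)$.

We first extract a discrete clock from $p$. Fix a finite set $X\subset(0,1]$ of standalone costs, called *types*. A *template* is a multiset of between $2$ and $K$ types, viewed as a coalition in which every subset of size at least two costs $1$. By anonymity, all members of type $c$ in a template $H$ pay the same amount $p_c(H)$.

Write $H\prec H'$ if $p_c(H)<p_c(H')$ for some type $c$ that occurs in both. This relation has no cycle. To see this, take $K$ numbered participants of each type, with every group of two or more costing $1$. Realize each template by the lowest-numbered participants of each type. The first participant of type $c$ then belongs to every template containing $c$, so a cycle of $\prec$ would be a cyclic preference.

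Assign distinct integer *times* $\tau(H)$ to the templates, in an order extending $\prec$. For each such time $\tau$, define
$$f_c(\tau)\triangleq\max\big(\{1/K\}\cup\{p_c(H):c\in H,\ \tau(H)\le\tau\}\big).$$
Each $f_c$ is nondecreasing, and
$$f_c(\tau(H))=\max\{1/K,\ p_c(H)\}\qquad\text{for } c\in H.\tag{1}$$

A **line** is a family of prices $L=(y_c)_{c\in Z}$, with $\varnothing\ne Z\subseteq X$, that satisfies
$$K^{-1/2}\le y_c<c,\qquad\sum_{c\in Z}y_c\le1,\tag{2}$$
and has one of two forms:

- $y_c=tc^\theta$ for some $t$, where $p^\theta\in\mathcal M$;
- $y_c=\alpha(c-u)$ for some $u$, where ${\rm ega}\in\mathcal M$.

For a given line, let $\kappa_c(\tau)=f_c(\tau)/y_c$ if $f_c(\tau)\le y_c$, and $\kappa_c(\tau)=0$ otherwise.

The next lemma is a converse to Lemma 1.

**Lemma 4.** *For every line $L$, there is a measure $\mu_L$ on the times, of total mass at most $A$, such that $\int\kappa_c\,d\mu_L\ge1$ for all $c\in Z$.*

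*Proof.* By linear programming duality, it suffices to rule out numbers $m_c\ge0$ with $\sum_c m_c=4\alpha$ and $\sum_c m_c\kappa_c(\tau)\le1$ for all $\tau$. Suppose they exist, and let $n_c=\lfloor m_c/(2y_c)\rfloor$. Using (2), we have
$$\sum_c n_c\le2\alpha\sqrt K\le K,\qquad\sum_c n_cy_c>2\alpha-1\ge\alpha,\tag{3}$$
and, for every $\tau$,
$$\sum_{c:\,f_c(\tau)\le y_c}n_cf_c(\tau)\le\tfrac12.\tag{4}$$

*The instance.* Arrange participants in an array with $K$ columns and with $n_c$ rows of each type $c$. A singleton costs its type. A set of size at least two costs $1$ if it lies in a column, $Ky_c$ if it lies in a row of type $c$, and $2K$ otherwise. These costs are monotone.

*The rows form a stable structure.* By anonymity, each member of a row of type $c$ pays $y_c$. A singleton or a proper subset of a row pays more per member. In a coalition of cost $2K$, someone pays at least $2$.

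Now let $H$ be a subset of a column with $|H|\ge2$. It is a template. If $p_c(H)\le y_c$ for all its types, then (1) and (4), at time $\tau(H)$, bound its total payment by $1/2$. This violates budget balance. So some member of $H$ pays strictly more than in its row.

*This stable structure is unique.* No stable structure contains a coalition of cost $2K$. Suppose one contains a column subset of size at least two. Choose such a subset $H$ with least time, and a member of type $c$ with $p_c(H)>y_c$. That member's row does not block, so someone in the row pays at most $y_c$. This can only happen in a column subset $H'$ with $H'\prec H$, contradicting the choice of $H$. Thus only subsets of rows occur, and any row that is not formed would block.

*A full column $\alpha$-blocks.* By (3), a column is a coalition with at least two members, so it costs $1$. If $y_c=tc^\theta$, then under $p^\theta$ a member of type $c$ pays $y_c/\sum_{c'}n_{c'}y_{c'}<y_c/\alpha$.

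If $y_c=\alpha(c-u)$, then under egalitarian-split it pays $c-u'$, where
$$\sum_c n_c(c-u')=1<\sum_c n_c(c-u).$$
Hence $u'>u$, and again the payment is less than $y_c/\alpha$. Both cases contradict robustness. ∎

For an integer $s\ge1$, define the interval of times
$$W_s(c,y)\triangleq\{\tau:2^{-s}y<f_c(\tau)\le y\}.$$
Let $s_*\triangleq\log(2A)$. Pointwise, $\kappa_c\le\sum_{s\ge1}2^{-s}\mathbf 1_{W_s(c,y_c)}$. Also, $\kappa_c\le1$ everywhere, and $\kappa_c\le1/(2A)$ outside $W_{s_*}(c,y_c)$. So Lemma 4 gives
$$\sum_{s\ge1}2^{-s}\mu_L\big(W_s(c,y_c)\big)\ge1,\tag{5}$$
$$\mu_L\big(W_{s_*}(c,y_c)\big)\ge\tfrac12.\tag{6}$$

**The grid.** For menus of power rules, take
$$r=\lfloor(\log K)/8\rfloor,\qquad J=\{-r+1,\dots,0\},\qquad X=\{2^j:j\in J\}.$$
We index types by $j$. Any prices with $-4r\le\log y_j\le-r$ for all $j\in J$ satisfy (2).

A *cell* is a pair $z=(j,\ell)$ of integers with $j\in J$ and $-3r<\ell\le-2r$. There are $r^2$ cells. Write $W_s(z)=W_s(2^j,2^\ell)$. The line of slope $\theta$ through $z$ is given by $\log y_{j'}=\pi_\theta(z)+\theta j'$ for $j'\in J$.

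Suppose the menu is a finite set $\mathcal S$ of rationals with common denominator $b$, and put $D=2b|\mathcal S|$. At most $Dr$ lines with slopes in $\mathcal S$ pass through cells. Let $\nu$ be the sum of their measures, so its total mass is $\|\nu\|\le DAr$.

For fixed $j$, each time lies in at most $s$ of the intervals $W_s(j,\ell)$. Hence the average of $\nu(W_s(z))$ over all cells is at most $DAs$. Call a cell $z$ **good** if
$$\nu(W_s(z))\le4DAs^3\qquad\text{for all } s\ge1.\tag{7}$$
By Markov's inequality and $\sum_s1/(4s^2)<1/2$, at least $r^2/2$ cells are good.

### A.3 Equal-split and Proportional-split

**Proof of Theorem 1.** By Lemma 3, banded-split is $8(B+1)$-robust and has SPoA $O(\log K)$. This proves the upper bound.

For the lower bound, use the grid with $\mathcal S=\{0,1\}$. Let $L,L'$ be the two lines through a good cell $z$. By (5) and $\sum_s\frac1{s(s+1)}=1$, there is an $s$ with
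$$\mu_L(W_s(z))\ge\frac{2^s}{s(s+1)}\ge\frac23.$$
The same holds for $L'$, possibly with another index. Let $s=s(z)$ be the larger of the two indices. Then
$$\mu_L(W_s(z))\,\mu_{L'}(W_s(z))\ge\frac{2^s}{3s^2}.\tag{8}$$

Let $\Delta_h$ be the set of pairs of times such that the closed interval between them has $\nu$-mass at most $h$. Fixing the first time of the pair shows that $(\nu\times\nu)(\Delta_h)\le2h\|\nu\|$. By (7), $W_s(z)\times W_s(z)\subseteq\Delta_h$ for $h=4DAs^3$.

Distinct cells give distinct pairs $(L,L')$, and $\nu\times\nu$ dominates the sum of the corresponding measures $\mu_L\times\mu_{L'}$. So if $M_s$ is the number of good cells with $s(z)=s$, then (8) gives
$$M_s\cdot\frac{2^s}{3s^2}\le8D^2A^2rs^3.$$
Summing over $s$,
$$\frac{r^2}2\le24D^2A^2r\sum_{s\ge1}s^52^{-s}.$$
Since $D=4$, we obtain $A=\Omega(\sqrt r)$, and hence $\alpha=\Omega(\sqrt{\log K})$. ∎

### A.4 Egalitarian-split

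**Proof of Theorem 2, upper bound.** It suffices to treat the menu of all three rules. Let $w$ be the weight function of banded-split, and set
$$Q=\lceil N^{1/4}\rceil,\qquad\alpha=16\max\big\{(B+1)(2Q+1),\ \log_Q(2K)+2\big\}.$$
Then $\alpha=O(\log K/\log\log K)$. For $k\in\mathbb Z$ and $s\in[-Q,Q]$, define
$$g(x,\,2Qk+s)\triangleq\operatorname{median}\big\{Q^k,\ (x\bmod Q^{k+1})+sQ^k,\ Q^{k+1}\big\}.$$
This equals $Q^k$ at $s=-Q$ and $Q^{k+1}$ at $s=Q$, so $g$ is a well-defined clock. It has two properties.

**(G1)** *For each $v>0$ there are $2Q+1$ times such that every $x$ has $g(x,\lambda)\in[v/2,v]$ at one of them.*

Choose $k$ with $Q^k\le v<Q^{k+1}$, and use the integers $s\in[-Q,Q]$. At the last one with $g\le v$, we have both $g>v-Q^k$ and $g\ge Q^k$. Hence $g\ge v/2$.

**(G2)** *For each $x_0$ and $k$ there are two times such that every $x$ with $v=x-x_0\in[Q^k,Q^{k+1})$ has $g(x,\lambda)\in[v/2,v]$ at one of them.*

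Over these $x$, the difference $e=(x\bmod Q^{k+1})-v$ takes at most two values, and $|e|<Q^{k+1}$. Take $s=-\lceil e/Q^k\rceil\in[-Q,Q]$. The second entry of the median then lies in $(v-Q^k,v]$, so $g\in[v/2,v]$.

Our mechanism uses the clock
$$f(c,\lambda)=w(c)\,g\big(\alpha c/w(c),\,\lambda\big).$$
Suppose $G$ $\alpha$-blocks one of its stable structures under $q$.

If $q$ is equal-split or proportional-split, apply Lemma 2 and then (G1) to each $v\in V$. This gives at most $(B+1)(2Q+1)$ times for which Lemma 1 applies with $z_i=\alpha q_i$ and $\gamma=8$. Thus $\alpha/2<8(B+1)(2Q+1)$, a contradiction.

If $q$ is egalitarian-split, write $q_i=C_i-u$, and let $G'=\{i\in G:q_i\ge C(G)/(2K)\}$. Then $\sum_{i\in G'}q_i\ge C(G)/2$. For $i\in G'$,
$$0<2(C_i-u)\le\alpha q_i<C_i,$$
so $u<C_i<2u$. Therefore $w(C_i)$ takes at most two values on $G'$.

Fix one such value $w_0$, and put $x_i=\alpha C_i/w_0$ and $x_0=\alpha u/w_0$. Then $x_i-x_0=\alpha q_i/w_0$. As $C(G)/(2K)\le q_i\le C(G)$, these differences meet at most $\log_Q(2K)+2$ of the intervals $[Q^k,Q^{k+1})$. By (G2), Lemma 1 applies with $\gamma=2$ and at most $4(\log_Q(2K)+2)$ times in total. Thus $\alpha/2<8(\log_Q(2K)+2)$, again a contradiction. ∎

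**Proof of Theorem 2, lower bound.** The menu contains egalitarian-split and $p^\theta$ for some $\theta\in\{0,1\}$. With the notation of Sec. A.2, now set
$$Q=64A^2,\qquad R=\Big\lfloor\frac{\log K}{5\log Q}\Big\rfloor,\qquad\delta=K^{-1/2}.$$
Use the types $c_x=\frac12+\delta x/\alpha$ for integers $0\le x<Q^R$, indexed by $x$. Since $Q^R\le K^{1/5}$, all the lines below satisfy (2).

*Step 1: many types have similar clocks.* For $1\le k\le R$, consider the line $y_x=\delta Q^k(2c_x)^\theta$. By (6), at most $2A$ of the intervals $W_{s_*}(c_x,y_x)$ are pairwise disjoint. Hence some $2A$ times meet all of them, as one sees by choosing right endpoints greedily.

For each $x$ and each $k$, record one of these times lying in the interval of $x$. By the pigeonhole principle, there are times $\tau_1,\dots,\tau_R$ and a set $Y$ of at least $(Q/(2A))^R=4^RQ^{R/2}$ indices such that
$$\frac{\delta Q^k}{2A}<f_x(\tau_k)\le2\delta Q^k\qquad(x\in Y,\ 1\le k\le R).\tag{9}$$
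Since $Q\ge4A$, we have $\tau_1<\dots<\tau_R$.

*Step 2: these types are spaced at many scales.* Write the elements of $Y$ in base $Q$, with positions $0,\dots,R-1$. Call position $k$ *open* for $\bar x\in Y$ if some $x\in Y$ agrees with $\bar x$ above position $k$ and has a digit at position $k$ that is larger by at least $2$. Such a witness satisfies $Q^k<x-\bar x<Q^{k+1}$.

At a position that is not open, the digit of $\bar x$ is either the largest one occurring in $Y$ after the same higher digits, or one less. Reading digits from the top, we see that at most $3^RQ^{R/2}$ elements have at most $R/2$ open positions. So some $\bar x\in Y$ has more than $R/2$ open positions.

*Step 3: one egalitarian line needs many times.* Consider the line $y_x=\alpha(c_x-c_{\bar x})=\delta(x-\bar x)$ for $x>\bar x$. Let $k\in[2,R-2]$ be an open position with witness $x$. By (9),
$$f_x(\tau_{k-1})<\frac{y_x}{2A}\qquad\text{and}\qquad f_x(\tau_{k+2})>y_x.$$
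Hence $W_{s_*}(c_x,y_x)\subseteq(\tau_{k-1},\tau_{k+2})$.

There are at least $R/2-3$ such positions, and each time belongs to at most three of the intervals $(\tau_{k-1},\tau_{k+2})$. By (6), $\frac12(R/2-3)\le3A$. Thus $R\le12A+6$, which gives $A\log A=\Omega(\log K)$. Therefore $\alpha=\Omega(\log K/\log\log K)$. ∎

### A.5 Finite Menus of Power Rules

Write $\sigma=\sigma(\mathcal S)$. Constants in this subsection may depend on $\mathcal S$.

**Proof of Theorem 3, upper bound.** Fix $\varepsilon\in(0,1)$. By the definition of $\sigma$, there is a set $E\subset\mathbb Z^2$ of $n\ge2$ points with distinct first coordinates such that $m=\max_{\theta\in\mathcal S}|\pi_\theta(E)|$ satisfies $n\ge m^{\sigma-\varepsilon}$.

Choose a prime $P\in[N,2N]$. For large $K$, the first coordinates of $E$ are distinct modulo $P$. Let $d$ be least with $n^d\ge P$, and select $P$ tuples from $E^d$. For a uniformly random $\xi\in\mathbb Z_P^d$, map each selected tuple by
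$$\big((j_k,\ell_k)\big)_{k\le d}\ \longmapsto\ \Big(\sum_k\xi_kj_k,\ \sum_k\xi_k\ell_k\Big)\in\mathbb Z_P^2.$$
Two distinct tuples receive the same first coordinate with probability $1/P$. So for some $\xi$ there are at most $(P-1)/2$ such pairs, and the image $E'$ has more than $P/2$ distinct first coordinates. For each $\theta=a/b\in\mathcal S$, the form $b\ell-aj$ takes at most $m^d$ values on $E'$.

Take $\lfloor\log P\rfloor+1$ independent random translates of $E'$. The expected number of residues that are not a first coordinate in their union is less than $1$. Fix translates that miss none. For each $j\in\mathbb Z$, choose $\omega(j)\in\{0,\dots,P-1\}$ so that $(j,\omega(j))$ lies in the union modulo $P$.

On a window, $b\omega(j)-aj$ lies in an interval of length less than $2bP$, and in at most $m^d(\log P+1)$ residue classes. So $\omega$ has width at most
$$2b\,m^d(\log P+1)\le2b\,m\,P^{1/(\sigma-\varepsilon)}(\log P+1).$$
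Apply Lemma 3 and let $\varepsilon\to0$. Since $0\le\omega<2N$, the SPoA is $O(\log K)$. ∎

**Proof of Theorem 3, lower bound.** Use the grid, and abbreviate $W(z)=W_{s_*}(z)$. The *scale* of a good cell is the power of two $h$ with $h/2<\nu(W(z))\le h$. By (6) and (7), $\frac12\le h<8DAs_*^3$. So there are $O(s_*)$ scales.

Fix a scale $h$ that occurs, so that $h<2\|\nu\|$. Lay the masses of the times end to end on $[0,\|\nu\|]$, in time order. For $0\le k\le\|\nu\|/h$, let $U_k$ be the set of times whose segments lie within $[kh,(k+2)h]$. There are at most $3\|\nu\|/h$ such sets, and each has mass at most $2h$. Every interval $W(z)$ of scale $h$ lies in one of them.

Let $E_k$ be the set of good cells of scale $h$ with $W(z)\subseteq U_k$. We bound its size in two steps.

- By (6), every line through a cell of $E_k$ contributes at least $1/2$ to $\nu(U_k)$. Hence $|\pi_\theta(E_k)|\le4h$ for all $\theta\in\mathcal S$. So $E_k$ has at most $(4h)^\sigma$ distinct first coordinates.
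- For a fixed first coordinate, the intervals $W(z)$ cover each time at most $s_*$ times, and each has mass greater than $h/2$. So at most $4s_*$ cells of $E_k$ share that coordinate.

Since $1\le\sigma\le2$, the number of good cells of scale $h$ is at most
$$\frac{3DAr}{h}\cdot4s_*(4h)^\sigma=O\big(A^\sigma r\,s_*^4\big).$$
Summing over the scales gives $r^2/2=O(A^\sigma r\,s_*^5)$. As $s_*=O(\log\log K)$, we conclude that $\alpha\ge(\log K)^{1/\sigma-o(1)}$. ∎

Corollary 1 follows from Theorem 3 and the form of the conjecture in Sec. 3.4. Menus with a single power rule have price $1$ and play no role.

### A.6 All Power Rules

**Proof of Theorem 4, upper bound.** Let $d=\lceil\log N\rceil$. For $j=\sum_{k=0}^{d-1}e_k2^k$ with $e_k\in\{0,1\}$, define
$$\omega(j)=\sum_{k=0}^{d-1}e_k2^k\,\frac{2k-d}{d},$$
and extend $\omega$ with period $2^d$. For $0\le j<2^d$ and $\theta\in[0,1]$,
$$\omega(j)-\theta j=\sum_k e_k2^k\Big(\frac{2k-d}d-\theta\Big).$$
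Let $k_0=\lfloor d(1+\theta)/2\rfloor\ge\lfloor d/2\rfloor$. The terms with $k<k_0$ are nonpositive, and their total magnitude is at most
$$\frac2d\sum_{k<k_0}2^k(k_0+1-k)\le\frac{6\cdot2^{k_0}}d.$$
The remaining digits have $2^{d-k_0}$ possible values. So the number of values of $\lceil\omega(j)-\theta j\rceil$ on this period is at most
$$2^{d-k_0}\Big(\frac{6\cdot2^{k_0}}d+2\Big)=O(2^d/d).$$
A window meets at most two periods. Moving to another period shifts all values of $\omega(j)-\theta j$ by a constant, which at most doubles the number of ceilings. Hence $\omega$ has width $O(N/\log N)$ for $[0,1]$. Also $|\omega|\le2^d\le2N$, so both parts of Lemma 3 apply. ∎

**Proof of Theorem 4, lower bound.** Use the types of the grid. Choose $(a,\theta)$ uniformly from $[-3r,-2r]\times[0,1]$, and consider the line $\log y_j=\ell_j\triangleq a+\theta j$. Define the overlaps
$$\beta_{jk}=\max_\tau\min\{\kappa_j(\tau),\kappa_k(\tau)\}\le1.$$

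Fix $j\ne k$ and an integer $s\ge1$. The event $\beta_{jk}>2^{-s}$ means that
$$(\ell_j,\ell_k)\in\big(\log f_j(\tau),\log f_k(\tau)\big)+[0,s)^2\qquad\text{for some }\tau.$$
The base points of these squares form a chain in the coordinatewise order. So if two points in their union differ by $(t,-t)$, then $|t|<s$. Once $\ell_j+\ell_k$ is fixed, the event therefore confines $\ell_j-\ell_k=\theta(j-k)$ to an interval of length $2s$.

The change of variables $(a,\theta)\mapsto((\ell_j+\ell_k)/2,\theta)$ preserves area, and its first coordinate lies in $[-4r,-2r]$. It follows that
$$\Pr[\beta_{jk}>2^{-s}]\le\frac{4s}{|j-k|},\qquad\mathbb E\,\beta_{jk}\le\sum_{s\ge1}2^{-s}\frac{4s}{|j-k|}=\frac8{|j-k|}.$$
Hence some line $L$ has $\sum_{j,k}\beta_{jk}\le17r\mathcal H_r$. On this line, the set
$$J'=\Big\{j\in J:\sum_k\beta_{jk}\le34\mathcal H_r\Big\}$$
has at least $r/2$ elements.

For any time $\tau$, choose $j\in J'$ that maximizes $\kappa_j(\tau)$. Then
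$$\sum_{k\in J'}\kappa_k(\tau)\le\sum_k\beta_{jk}\le34\mathcal H_r.$$
Integrating against $\mu_L$ and using Lemma 4 gives $r/2\le34\mathcal H_rA$. Thus $\alpha=\Omega(\log K/\log\log K)$. ∎

### A.7 Approximately Stable Mixed Coalition Structures

**Proof of Theorem 5.** Run Mixed-Form with a function $\omega$ of width at most $m$ for $\mathcal S$, and put $\alpha=8m$. The resulting payments satisfy $y_i\le C_i$.

Suppose $G$ $\alpha$-blocks under $q=p^\theta$, with $\theta\in\mathcal S$. By Lemma 2 and the pigeonhole principle, there are $v>0$ and $H\subseteq G$ such that $\sum_{i\in H}q_i\ge C(G)/(2m)$ and $\alpha q_i/4<v\,w(C_i)\le\alpha q_i$ for all $i\in H$. For these $i$,
$$p^\theta_i(H)=\frac{q_i\,C(H)}{\sum_{k\in H}q_k}\le2m\,q_i=\frac{\alpha q_i}4<v\,w(C_i)<y_i\le C_i.$$
So $(H,\theta)$ is an offer with score less than $v$. On the other hand, each $i\in H$ was assigned through an offer with score at least $y_i/w(C_i)>v$. When the first member of $H$ was assigned, $(H,\theta)$ was still available. This contradicts the choice of an offer of least score.

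Banded-split gives $m=O(\sqrt{\log K})$ for $\mathcal S=\{0,1\}$. The construction in Sec. A.5 gives $m=(\log K)^{1/\sigma(\mathcal S)+o(1)}$ in general. ∎
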